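# The efficiency bound for Gaussian-copula quantile regression with subject-specific margins, and the sharp worst-case loss of quantile estimating equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study quantile regression with $m$ visits per subject and a fixed number of bounded covariates. The errors have a Gaussian copula with an unknown, unstructured correlation matrix. Their marginal densities are smooth but may change freely between subjects. We prove that the local asymptotic minimax covariance is that of the multivariate probit likelihood of the residual signs. A one-step estimator attains it when the densities at zero are specified correctly up to a common factor. The usual quantile estimating equations are linear in the signs. We show that, with optimal weights, their variance is at most $Cm^2$ times the bound, for every correlation matrix, design and quantile level. At every quantile level, some designs and correlation matrices give a ratio of at least $cm^2$. Both constants are absolute.

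**KEYWORDS** Gaussian copula; generalized estimating equations; hyperplane arrangement; longitudinal data; semiparametric efficiency

## 1. Introduction

Within-subject correlation is the main source of efficiency gains in quantile regression with longitudinal data. Chen et al. [1] studied the estimator that ignores it. Jung [2] weighted the residual signs by their inverse covariance matrix. Tang and Leng [3], Fu and Wang [4] and Leng and Zhang [5] developed working versions of this idea. Fu and Wang [6] computed the covariance of the signs from a Gaussian copula, and Wang et al. [7] also used copulas to improve efficiency. Fu, Fu and Song [8], whose paper is our starting point, added leverage weights and a penalty. They allow every observation its own error distribution.

The equations in [1–6,8] are linear in the signs, up to smoothing. With unrestricted dependence this costs nothing, by the theory of conditional moment restrictions [9]. A Gaussian copula, however, restricts the whole joint law. It is then natural to ask what the best possible precision is, and how far linear equations can be from it.

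Klaassen and Wellner [10] and Segers et al. [11] obtained efficiency bounds for Gaussian copula parameters. Chen et al. [12] also estimated the margins efficiently. These results assume that all subjects share their margins. For binary responses, Chaganty and Joe [13] compared estimating equations with the probit likelihood in particular designs. Stein et al. [14] used the information in linear equations as a lower bound for Fisher information. We know of no reverse inequality for Gaussian signs that holds for all correlation matrices.

In this paper we answer both questions for subject-specific margins and an unknown, unstructured correlation matrix. The magnitudes of the residuals cannot improve the minimax variance, but nonlinear functions of their signs can. The largest possible improvement has order exactly $m^2$. In particular, it stays bounded as the correlation matrix degenerates or the quantile level becomes extreme.

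Section 2 gives the estimator and the theorems. Section 3 contains examples, including a closed-form bound for common margins. Section 4 concludes, and the proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. Probit estimating equations

Fix $\tau\in(0,1)$ and $m\ge2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(\tau)$. The model is
$$
y_{ij}=x_{ij}^{\mathrm T}\beta+\epsilon_{ij},\qquad \epsilon_{ij}=F_{ij}^{-1}(\Phi(Z_{ij})),\qquad i\le N,\ j\le m. \tag{1}
$$
Here $Z_i\sim N(0,R)$, with density $\varphi_R$, and $F_{ij}(0)=\tau$. The margin $F_{ij}$ may depend on $i$, on $j$ and on the $m\times d$ design matrix $X_i$. Let $\rho$ list the entries above the diagonal of the correlation matrix $R$, and let $\vartheta=(\beta,\rho)$.

Put $S_{ij}(\beta)=I(y_{ij}>x_{ij}^{\mathrm T}\beta)$. At the true $\beta$, the vector $S_i(\beta)$ has the law of $S=(I(Z_j>z))_{j\le m}$, whatever the margins. Its covariance matrix is $V=(\mathsf v(R_{jk}))$, where $\mathsf v(t)=\Phi_2(z,z;t)-\tau^2$ and $\Phi_2$ is the bivariate normal distribution function. By Plackett's identity, $\mathsf v'(t)$ is the bivariate normal density at $(z,z)$, so
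$$
0<\mathsf v'(t)=\frac{e^{-z^2/(1+t)}}{2\pi\sqrt{1-t^2}}\le\frac{\varphi(z)}{\sqrt{2\pi(1-t^2)}}. \tag{2}
$$

For $s\in\{0,1\}^m$ and $\theta\in\mathbb R^m$, define
$$
p_s(\theta,R)=\mathbb P\{I(Z_j+\theta_j>z)=s_j\text{ for all }j\},\qquad
\psi(s;R)=\nabla_{(\theta,\rho)}\log p_s\big|_{\theta=0}.
$$
Let $\mathcal J=\mathbb E\,\psi(S;R)\psi(S;R)^{\mathrm T}$, and let $J$ be its $\theta$-block. The matrix $\mathcal J$ is continuous in $R$. It is positive definite because, by (2), the first and second moments of $S$ have a Jacobian of full column rank.

Choose a diagonal matrix $\Lambda_i=\Lambda(X_i)$ of working values for the densities $f_{ij}(0)$. We propose the estimating function
$$
U(\vartheta)=\sum_{i=1}^N D_i^{\mathrm T}\psi(S_i(\beta);R),\qquad
D_i=\begin{pmatrix}\Lambda_iX_i/\varphi(z)&0\\0&I\end{pmatrix}. \tag{3}
$$
We solve it by Le Cam's discretized one-step method [15, Section 5.7].

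**Algorithm 1**

*Step 0.* Compute the ordinary quantile regression estimator and round it to the grid $N^{-1/2}\mathbb Z^d$, giving $\tilde\beta$. Solve
$$
\mathsf v(\tilde R_{jk})=N^{-1}\sum_iS_{ij}(\tilde\beta)S_{ik}(\tilde\beta)-(1-\tau)^2
$$
and round in the same way. This gives $\tilde\vartheta$.

*Step 1.* Let $\hat A$ have $k$th column $-N^{-1/2}\{U(\tilde\vartheta+N^{-1/2}e_k)-U(\tilde\vartheta)\}$.

*Step 2.* Return $\hat\vartheta=\tilde\vartheta+N^{-1}\hat A^{-1}U(\tilde\vartheta)$. If any step is undefined, set $\hat\beta=\tilde\beta$ and $\hat\rho=0$.

For variable selection, delete the covariates with $|\tilde\beta_k|\le\lambda_N$ and run the algorithm on the others.

### 2.2. Asymptotic properties

Let $D_i^*$ be $D_i$ with the true densities in place of the working ones. Put $A_N=N^{-1}\sum_i\mathbb E D_i^{\mathrm T}\mathcal JD_i^*$ and $\mathcal I=\mathbb ED_1^{\mathrm T}\mathcal JD_1$. We keep $m$ and $d$ fixed and use the following conditions.

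(A1) The $X_i$ are i.i.d. and bounded, and $\mathbb EX_1^{\mathrm T}X_1$ is positive definite. The $Z_i$ are i.i.d. and independent of the designs. The matrix $R$ is positive definite and otherwise unknown.

(A2) For some $L$, all margins satisfy $F_{ij}(0)=\tau$, $f_{ij}(0)\ge1/L$, $f_{ij}\le L$ and $|f_{ij}'|\le L$.

(A3) The matrices $\Lambda_i$, $\Lambda_i^{-1}$ and $A_N^{-1}$ are uniformly bounded.

A2 allows heavy tails and imposes no relation between subjects. A3 holds under A1 and A2 when the working densities are correct up to a common factor.

Two lemmas underlie the results. Call $R$ *separated* if, for each $j$, the $2^{m-1}$ numbers $\operatorname{Var}(Z_j\mid Z_A)$, with $A\subseteq\{1,\dots,m\}\setminus\{j\}$, are distinct. For a scalar function $g$ with $|g'|<1/2$, put $G_g=\Phi\circ(\mathrm{id}+g)^{-1}\circ\Phi^{-1}$. Let $\mathcal H_\eta$ consist of the maps $h(x)=(h_1(x_1),\dots,h_m(x_m))$ with
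$$
h_j\in C_c^\infty(\mathbb R\setminus\{z\}),\qquad |h_j'|<1/2,\qquad \|G_{h_j}-\mathrm{id}\|_{C^2[0,1]}<\eta .
$$
Replacing $Z$ by $Z+h(Z)$ changes the margins slightly. It preserves the copula and the $\tau$th quantiles.

**Lemma 2.1.** *The separated matrices form a dense open set of full measure. Suppose that $R$ is separated, $\eta>0$ and $u\in L^2(\varphi_R)$. If $\mathbb Eu(Z+h(Z))=\mathbb Eu(Z)$ for all $h\in\mathcal H_\eta$, then $u(Z)$ is almost surely a function of $S$.*

**Lemma 2.2.** *Let $K_\omega\subset\mathbb R^2$, $\omega\in\mathbb R^q$, be the sections of an open convex subset of $\mathbb R^2\times\mathbb R^q$, and suppose that they are bounded. Let $\sigma_\omega$ be the image of arc length on $\partial K_\omega$ under the counterclockwise unit tangent. Let $\mu$ have a log-concave probability density, and suppose that $\sigma=\int\sigma_\omega\,d\mu$ is finite. Then*
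$$
\iint|\det(u,u')|\,d\sigma(u)\,d\sigma(u')\le600\Big(\int\sqrt{\operatorname{area}K_\omega}\,d\mu\Big)^2 .
$$

Lemma 2.1 says that, for almost every $R$, every unbiased estimating function is a function of the signs. Related searches for nuisance-free moments appear in [16,17]. Lemma 2.2 is a reverse Brunn–Minkowski inequality for the fibre bodies of [18]. Its constant does not depend on $q$.

**Theorem 2.3.** *Under A1–A3, the following hold.*

*(a) $\sqrt N\,\mathcal I^{-1/2}A_N(\hat\vartheta-\vartheta)\to N(0,I)$.*

*(b) Fix $\beta$, and let $\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$. With probability tending to one, the selection step recovers the support of $\beta$, and the output equals that of Algorithm 1 on the true submodel.*

Now fix a reference law satisfying A1 and A2, with parameters $\beta_0,R_0$ and margins $F_{0j}(\cdot\mid X_i)$. Take $\Lambda(X)=\operatorname{diag}(f_{0j}(0\mid X))$. Rescaling $\Lambda$ by a constant does not change $\hat\beta$. Define
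$$
\Sigma_*=\text{the }\beta\text{-block of }\mathcal I^{-1},\qquad
\Sigma_{\rm lin}=\big(\mathbb E\,X^{\mathrm T}\Lambda V^{-1}\Lambda X\big)^{-1}.
$$
Let $\mathcal P_\delta$ contain all laws (1) with the same design distribution that satisfy A2 with constant $2L$ and
$$
|\beta-\beta_0|\le\delta,\qquad |\rho-\rho_0|\le\delta,\qquad \sup|f_{ij}-f_{0j}|\le\delta .
$$

**Theorem 2.4.** *For every reference law and every bounded, continuous, symmetric, quasiconvex loss $\ell\ge0$,*
$$
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\inf_{T_N}\sup_{\mathcal P_\delta}\mathbb E\,\ell\{\sqrt N(T_N-\beta)\}
=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{\mathcal P_\delta}\mathbb E\,\ell\{\sqrt N(\hat\beta-\beta)\}
=\int\ell\,dN(0,\Sigma_*).
$$
*The infimum is over all estimators based on the full data. The matrix $R_0$ need not be separated.*

By the Cauchy–Schwarz inequality, any equations $\sum_iM(X_i)^{\mathrm T}\{S_i(\beta)-(1-\tau)\mathbf 1\}=0$ have sandwich covariance at least $\Sigma_{\rm lin}$. Jung's weights give equality. The worst-case loss of the best linear equations is therefore
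$$
\kappa_m(\tau)=\sup\frac{b^{\mathrm T}\Sigma_{\rm lin}b}{b^{\mathrm T}\Sigma_*b},
$$
where the supremum is over all $d$, all reference laws with $m$ visits and all $b\ne0$.

**Theorem 2.5.** *There are absolute constants $c,C>0$ such that the following hold for all $m\ge2$ and $\tau\in(0,1)$.*

*(a) Every positive definite correlation matrix satisfies $\operatorname{tr}(VJ)\le Cm^2\varphi(z)^2$. Moreover, $\Sigma_*\preceq\Sigma_{\rm lin}\preceq Cm^2\,\Sigma_*$ at every reference law.*

*(b) $cm^2\le\kappa_m(\tau)\le Cm^2$.*

## 3. Examples

*Two visits at the median.* The $\theta$-score is odd in $2S-\mathbf 1$, hence linear, and the $\rho$-score is even. Thus $\kappa_2(1/2)=1$.

*The worst case.* The order $m^2$ is reached in a linear mixed model. Each subject is measured at three equally spaced doses and about $m/3$ times. There is a large random intercept, a small random slope in each of dose and time, and a still smaller measurement error. The target is essentially a quadratic dose effect.

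When the responses at both outer doses cross the quantile, the three crossing times reveal this effect with a relative precision of order $1/m$. Linear equations cannot single out the subjects for whom this happens.

*Imposed structures.* Suppose that $m\ge3$ and $R$ is known to be exchangeable or AR(1). Then $(S_1-S_3)g(\epsilon_2)$ has mean zero for every bounded $g$ and all margins. So Lemma 2.1 needs a condition on $R$, and we do not claim the lower bound of Theorem 2.4 when such a structure is imposed.

*Common margins.* If the margins can be learned from other subjects, the residual magnitudes become useful. Let $H_k$ be the orthonormal Hermite polynomials, and let $\circ$ denote entrywise products and powers.

**Proposition 3.1.** *Let $X_i=I_m$. Suppose that all subjects share the same $m$ unknown margins, with positive continuous densities, and that $R$ is unknown. The semiparametric information bound for $\beta$ is $\varphi(z)^2\Lambda^{-1}\Gamma\Lambda^{-1}$, where*
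$$
\Gamma=R+\frac{z^2}2R^{\circ2}+\sum_{k\ge2}H_k(z)^2\big(kI+R^{-1}\circ R^{\circ k}\big)^{-1}.
$$
*For $m=3$ and $\tau=1/2$, the loss of $\Sigma_{\rm lin}$ relative to this bound is unbounded over $R$.*

## 4. Conclusions

With subject-specific margins and an unstructured Gaussian copula, longitudinal quantile regression has the same local minimax risk as a multivariate probit problem. Optimally weighted linear equations always retain a fraction of order $m^{-2}$ of the available precision, and this order cannot be improved.

The extremal correlation matrices are nearly singular, so the theorem does not say that the loss is large in typical studies. We have not examined finite-sample performance. The efficient estimator also needs $m$-variate normal probabilities, which are costly for large $m$.

## Appendix

We write $q_h$ for the density of $Z+h(Z)$, so that $q_0=\varphi_R$. Orthants have their corner at $z\mathbf 1$, and $O_s$ is the open orthant with sign pattern $s$.

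**Proof of Lemma 2.1.** For $A\ne A'$, the equation $\operatorname{Var}(Z_j\mid Z_A)=\operatorname{Var}(Z_j\mid Z_{A'})$ is rational in $R$. It fails when the only nonzero correlation is $R_{jk}$, with $k$ in exactly one of $A$ and $A'$. Hence the matrices that are not separated form a proper algebraic subset.

*Step 1: linear independence.* For $s\in\{0,1\}^{m-1}$, let $g_s(t)=\int_{O_s}\varphi_R(t,x_{-1})\,dx_{-1}$. As $t\to\infty$, Laplace's method gives
$$
-2t^{-2}\log g_s(t)\to c_s=\min\{x^{\mathrm T}R^{-1}x:\ x_1=1,\ (2s_k-1)x_k\ge0\text{ for }k\ge2\}.
$$
Let $x$ be the minimizer and $A=\{k:x_k=0\}$. Then $x$ is also the unique minimizer on $\{x_1=1,x_A=0\}$. Therefore $c_s=1/\operatorname{Var}(Z_1\mid Z_A)$.

Suppose that $c_s=c_{s'}$ with $s_k\ne s'_k$. By separation, the two problems have the same $A$ and the same $x$, and so $k\in A$. Their optimality conditions give both $(R^{-1}x)_k\ge0$ and $(R^{-1}x)_k\le0$. Thus $x$ remains optimal when $k$ is removed from $A$, which contradicts separation.

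The $g_s$ therefore decay at distinct rates and are linearly independent. The same holds with any coordinate in place of the first.

*Step 2: differential identities.* Write $\mathbb R_z=\mathbb R\setminus\{z\}$. Take $h=\sum_{r=1}^nt_rb_r(x_{j_r})e_{j_r}$ with $b_r\in C_c^\infty(\mathbb R_z)$. This map lies in $\mathcal H_\eta$ for small $t$. Integration against test functions shows that
$$
\partial_{t_1}\cdots\partial_{t_n}q_h\big|_{t=0}=(-1)^n\partial_{j_1}\cdots\partial_{j_n}\Big(\varphi_R\prod_rb_r(x_{j_r})\Big).
$$
Near $t=0$, each derivative is bounded by $Ce^{C|x|}\varphi_R(x)$. We may thus differentiate the constant $\int uq_h$ under the integral sign.

Products of univariate test functions span a dense set of test functions. Consequently, for every nonempty $B$ and every multi-index $a$ with support $B$,
$$
\int u\,\partial^a\{g(x_B)\varphi_R(x)\}\,dx=0\qquad\text{for all }g\in C_c^\infty(\mathbb R_z^B). \tag{4}
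$$

*Step 3: induction.* Let $\partial_B=\prod_{j\in B}\partial_j$. We show, by downward induction on nonempty $B$, that $\partial_Bu=0$ as a distribution on $\mathbb R_z^m$. Let $A$ be the complement of $B$, and assume the claim for all strict supersets of $B$.

For each orthant $O_s\subset\mathbb R^A$, the distribution $\partial_Bu$ does not depend on $x_A$ on $\mathbb R_z^B\times O_s$. So $\partial_Bu(\cdot,x_A)$ equals one distribution $\mu_s$ for almost every $x_A\in O_s$. If $A$ is empty, there is a single $\mu_s$.

Put $\pi_s(x_B)=\int_{O_s}\varphi_R\,dx_A$. By (4) and Fubini's theorem, $\sum_s\mu_s(\partial^c(g\pi_s))=0$ for every multi-index $c$ on $B$. Leibniz's rule and induction on $|c|$ give
$$
\sum_s(\partial^c\pi_s)\,\mu_s=0\qquad\text{for every }c. \tag{5}
$$

The $\pi_s$ are real analytic. They are linearly independent, since integrating a relation over all but one coordinate of $B$ would contradict Step 1. Hence the vectors $(\partial^c\pi_s)_s$ span $\mathbb R^{2^{|A|}}$ at every point. Near that point, some $2^{|A|}$ of them form a matrix with a smooth inverse. By (5), every $\mu_s$ vanishes there. This completes the induction.

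Taking $B=\{j\}$ for each $j$ shows that $u$ is almost everywhere constant on each orthant. ∎

**Proof of Lemma 2.2.** The left side equals $\iint\oint\oint|\det(dx,dx')|\,d\mu\,d\mu$. Both sides are therefore invariant under linear maps of the plane with determinant one.

We may assume that the left side is positive. Then $n(e)=\int|\det(e,u)|\,d\sigma(u)$ is a norm. By John's theorem, a planar norm is within a factor $\sqrt2$ of some Euclidean norm. We may thus assume that $\max n\le\sqrt2\min n$ on the unit circle.

Let $M$ be the total mass of $\sigma$. The left side is at most $M^2$. The mean of $n$ on the circle is $2M/\pi$, so $n\ge0.45M$ there.

Choose a closed arc $I$ of length $\pi/8$ with $\sigma(I)\ge M/16$, and let $e$ be its midpoint. The vector $c_\omega=\int_Iu\,d\sigma_\omega(u)$ is a chord of $\overline{K_\omega}$. Its direction lies in $I$, and its length is at least $0.98\,\sigma_\omega(I)$.

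Every $e'\in I$ satisfies $|e'-e|<0.2$. The width of $K_{\omega'}$ perpendicular to $e'$ is therefore
$$
\tfrac12\int|\det(e',u)|\,d\sigma_{\omega'}\ \ge\ b(\omega'):=\tfrac12\int(|\det(e,u)|-0.2)_+\,d\sigma_{\omega'} .
$$
We have $\int|c_\omega|\,d\mu\ge0.98M/16$ and $\int b\,d\mu\ge M/8$.

By convexity, $K_{(\omega+\omega')/2}\supseteq(K_\omega+K_{\omega'})/2$. Sweeping $K_{\omega'}$ along the chord $c_\omega$ shows that this set has area at least $|c_\omega|b(\omega')/4$.

The Prékopa–Leindler inequality [19] states that, for log-concave $\mu$, nonnegative functions with $k((\omega+\omega')/2)^2\ge f(\omega)g(\omega')$ satisfy $(\int k\,d\mu)^2\ge\int f\,d\mu\int g\,d\mu$. It gives
$$
\Big(\int\sqrt{\operatorname{area}K_\omega}\,d\mu\Big)^2\ge\frac14\cdot\frac{0.98M}{16}\cdot\frac M8\ge\frac{M^2}{600}. \qquad∎
$$

**Proof of Theorem 2.3.** We allow $\beta$, $R$ and the margins to depend on $N$, with a common $L$ and with $R$ tending to a positive definite limit.

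Under A2, the change in the check loss from $\beta$ to $\beta+t/\sqrt N$ is $-t^{\mathrm T}\zeta_N+\frac12t^{\mathrm T}Q_Nt+o_p(1)$. Here $\zeta_N=O_p(1)$, and $Q_N$ is bounded with $Q_N\succeq\mathbb EX^{\mathrm T}X/L$. Convexity gives $\tilde\beta-\beta=O_p(N^{-1/2})$, as in [1]. This proves (b).

Let $\vartheta'=\vartheta+O(N^{-1/2})$ be deterministic. Given $X_i$, the vector $S_i(\beta')$ has law $p_s(\theta_i,R)$, where
$$
\theta_{ij}=z-\Phi^{-1}\{F_{ij}(x_{ij}^{\mathrm T}(\beta'-\beta))\}
=-f_{ij}(0)x_{ij}^{\mathrm T}(\beta'-\beta)/\varphi(z)+O(N^{-1}).
$$
It differs from $S_i(\beta)$ with probability $O(N^{-1/2})$. A ball of radius $K/\sqrt N$ contains boundedly many grid points. Hence the pair frequencies in Step 0 are root-$N$ consistent, and by (2) so is $\tilde R$.

Since $\sum_s\psi(s;R')p_s(0,R')=0$, Taylor's formula gives $\mathbb EU(\vartheta')=-NA_N(\vartheta'-\vartheta)+O(1)$. The variance of $U(\vartheta')-U(\vartheta)$ is $O(\sqrt N)$. Thus
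$$
N^{-1/2}\{U(\vartheta')-U(\vartheta)\}=-A_N\sqrt N(\vartheta'-\vartheta)+o_p(1).
$$
By the same grid argument, this also holds at $\tilde\vartheta$ and at $\tilde\vartheta+N^{-1/2}e_k$. Therefore $\hat A=A_N+o_p(1)$ and
$$
\sqrt N(\hat\vartheta-\vartheta)=A_N^{-1}N^{-1/2}U(\vartheta)+o_p(1).
$$
The summands of $U(\vartheta)$ are independent, bounded and centred, with covariance $\mathcal I$. Part (a) follows. ∎

**Proof of Theorem 2.4.** *Upper bound.* Along any sequence of laws in $\mathcal P_{\delta_N}$ with $\delta_N\to0$, the matrix $A_N$ tends to the reference value of $\mathcal I$. The preceding proof gives $\sqrt N(\hat\beta-\beta)\to N(0,\Sigma_*)$. A diagonal argument yields the second equality.

*Lower bound.* We randomize the margins independently across subjects, a standard device for incidental parameters [20]. Fix $\delta$ and a separated $R_1$ with $|\rho_1-\rho_0|<\delta/2$. Put $\vartheta_1=(\beta_0,\rho_1)$.

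Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one near $z$. Let $\dot\ell$ be the score for $(\theta,\rho)$, at $(0,\rho_1)$, of the law of $(Z_j+\theta_j\chi(Z_j))_j$. For small $\theta$, its orthant probabilities are $p_s(\theta,R)$. Hence $\mathbb E(\dot\ell\mid S)=\psi(S;R_1)$.

By Lemma 2.1, each component of $\dot\ell-\psi$ lies in the closed span of $\{q_h/q_0-1:h\in\mathcal H_\eta\}$. Given $\varepsilon>0$, choose $h^1,\dots,h^n\in\mathcal H_\eta$ and vectors $c_\nu$ such that
$$
\Big\|\dot\ell-\sum_{\nu=1}^nc_\nu(q_{h^\nu}/q_0-1)-\psi\Big\|_{L^2}<\varepsilon. \tag{6}
$$

Fix a small $\pi_*>0$ and let $\vartheta$ be near $\vartheta_1$. Given $X$, draw a label $\nu\in\{1,\dots,n\}$ with probability $\pi_*-(\vartheta-\vartheta_1)^{\mathrm T}D^{\mathrm T}c_\nu$. With the remaining probability, take $\nu=0$ and $h^0=0$. Draw $Z\sim N(0,R)$ and set
$$
\begin{aligned}
\theta_j&=\Phi^{-1}\{F_{0j}(x_j^{\mathrm T}(\beta-\beta_0))\}-z,\\
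Z_j^*&=Z_j+\theta_j\chi(Z_j)+h_j^\nu(Z_j),\\
y_j&=x_j^{\mathrm T}\beta_0+F_{0j}^{-1}(\Phi(Z_j^*)).
\end{aligned}
$$

Given the label, $y_j-x_j^{\mathrm T}\beta$ has distribution function
$$
G_{\theta_j\chi+h_j^\nu}\{F_{0j}(\,\cdot+x_j^{\mathrm T}(\beta-\beta_0))\}.
$$
This equals $\tau$ at zero. It satisfies the bounds defining $\mathcal P_\delta$ if $\eta$ is small in terms of $\delta$ and $L$, and $\vartheta$ is close enough to $\vartheta_1$.

Generate the labels from independent uniform variables, one per subject. Given these variables, the law of the sample belongs to $\mathcal P_\delta$ and has coefficient $\beta$. The maximal risk over $\mathcal P_\delta$ is therefore at least the risk in this i.i.d. mixture model.

The data are a fixed function of $(X,Z^*)$, so we may suppose that $(X,Z^*)$ is observed. The conditional density of $Z^*$ is positive and continuously differentiable in $\vartheta$. It has uniformly Gaussian tails and a score of order $1+|Z^*|^2$. The Fisher information is thus continuous, and the model is differentiable in quadratic mean [15, Lemma 7.6].

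At $\vartheta_1$, the mixture density is at least $q_0/2$. The component densities and their derivatives are bounded by $Ce^{C|x|}q_0$. By dominated convergence, as $\pi_*\to0$ the information tends to the second moment matrix of
$$
D^{\mathrm T}\Big\{\dot\ell-\sum_\nu c_\nu(q_{h^\nu}/q_0-1)\Big\}.
$$
By (6), this is within $O(\varepsilon)$ of $\mathcal I$ evaluated at $R_1$.

The local asymptotic minimax theorem [15, Theorem 8.11] bounds the risk below by the Gaussian risk at the $\beta$-block of the inverse information. Let $\pi_*\to0$, then $\varepsilon\to0$, and then $R_1\to R_0$ through separated matrices. ∎

**Proof of Theorem 2.5(a).** By symmetry, assume that $\tau\le1/2$. Write $Z_j=v_j^{\mathrm T}\xi$, where the $v_j$ are unit vectors and $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^m$. The hyperplanes $v_j^{\mathrm T}x=z$ cut out open convex cells $K_s$, with $\gamma(K_s)=p_s=p_s(0,R)$. Put
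$$
w_{sj}=\varphi(z)\,\mathbb P(S_{-j}=s_{-j}\mid Z_j=z).
$$
Then $\dot p_{sj}:=\partial p_s/\partial\theta_j=(2s_j-1)w_{sj}$ and $J=\sum_s\dot p_s\dot p_s^{\mathrm T}/p_s$.

Let $\alpha_0=\tau(1-2\tau)/2$ and $\alpha_1=\tau/2$. The line $\alpha_0+\alpha_1t$ agrees with $\mathsf v$ at $t=\pm1$. Integrating (2) gives $\alpha_1\le0.63\,\varphi(z)$.

For $t\ge0$, both $\mathsf v(1)-\mathsf v(t)$ and $\alpha_1(1-t)$ lie between $0$ and $\varphi(z)\sqrt{1-t^2}$. The same argument applies from the other endpoint for $t\le0$. Hence $|\mathsf v(t)-\alpha_0-\alpha_1t|\le\varphi(z)\sqrt{1-t^2}$, and
$$
\operatorname{tr}(VJ)\le\alpha_0\mathbf 1^{\mathrm T}J\mathbf 1+\alpha_1\operatorname{tr}(RJ)+\varphi(z)\sum_s\Xi_s,\qquad
\Xi_s=\frac1{p_s}\sum_{j,k}w_{sj}w_{sk}\sqrt{1-R_{jk}^2}. \tag{7}
$$
We bound each of the three terms by $Cm^2\varphi(z)^2$.

*The first term.* It vanishes when $z=0$. Otherwise, multiplying $z$ by a positive constant dilates every cell. Differentiating this dilation gives
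$$
-z\sum_j\dot p_{sj}=\int_{K_s}(m-|x|^2)\,d\gamma .
$$
For any $x'\in\overline{K_s}$, convexity and the divergence theorem give $\int_{K_s}\{m-x^{\mathrm T}(x-x')\}\,d\gamma\ge0$. It follows that $\mathbb E(|\xi|^2\mid K_s)\le2m+|x'|^2$. Therefore
$$
\Big|\sum_j\dot p_{sj}\Big|\Big/p_s\le(m+|x'|^2)/|z| .
$$

Use also $|\sum_j\dot p_{sj}|\le\sum_jw_{sj}$, and in the $j$th summand average $x'$ over the $j$th facet. Each hyperplane is covered twice by facets, so
$$
\mathbf 1^{\mathrm T}J\mathbf 1\le\frac{2\varphi(z)}{|z|}\sum_j\mathbb E(m+|\xi|^2\mid Z_j=z)\le\frac{4m^2\varphi(z)(1+z^2)}{|z|}.
$$
Finally, $\alpha_0\le C\varphi(z)|z|/(1+z^2)$. This follows from $1-2\tau\le|z|$ when $|z|\le1$, and from $\tau\le\varphi(z)/|z|$ otherwise.

*The second term.* Differentiating under translations gives $\sum_j\dot p_{sj}v_j=p_s\bar x_s$, where $\bar x_s=\mathbb E(\xi\mid K_s)$. By Jensen's inequality,
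$$
e^{|\bar x_s|^2}\le\mathbb E(e^{\bar x_s^{\mathrm T}\xi}\mid K_s)\le e^{|\bar x_s|^2/2}/p_s .
$$
Subadditivity of entropy now yields
$$
\operatorname{tr}(RJ)=\sum_sp_s|\bar x_s|^2\le2\sum_sp_s\log(1/p_s)\le2m\tau\log(e/\tau).
$$
Mills' ratio gives $\tau^2\log(e/\tau)\le C\varphi(z)^2$, so this term is at most $Cm\varphi(z)^2$.

*The third term.* If $m\tau\le1/2$, the cell $s=\mathbf 1$ has probability at least $1/2$, and so $\Xi_{\mathbf 1}\le2m^2\varphi(z)^2$. In that case let $\mathcal S$ contain all other cells. If $m\tau>1/2$, let $\mathcal S$ contain all cells.

Let $\Pi$ be a two-dimensional subspace, with orthogonal projection $P$. Put $\Delta_{jk}=|\det(Pv_j,Pv_k)|$. For almost every $\Pi$, these numbers are positive when $j\ne k$. For $\omega=(y,t)\in\Pi^\perp\times(0,\infty)$, define
$$
K_{s,\omega}=\{x\in\Pi:\ x+y\in K_s,\ |x|^2<2t\}.
$$
These are the sections of an open convex set. Let $\mu$ make $y$ standard Gaussian and $t$ an independent standard exponential variable.

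Since $\mathbb P(2t>|x|^2)=e^{-|x|^2/2}$, the mean area of $K_{s,\omega}$ is $2\pi p_s$. Likewise, its edge on the $j$th hyperplane has mean length $2\pi|Pv_j|w_{sj}$. This edge is perpendicular to $Pv_j$.

Apply Lemma 2.2, discard the circular arcs on the left side, and use the Cauchy–Schwarz inequality on the right side. Since $600/(2\pi)<100$,
$$
\frac1{p_s}\sum_{j,k}w_{sj}w_{sk}\Delta_{jk}\le100\,\mu\{K_{s,\omega}\ne\emptyset\}. \tag{8}
$$

We next sum the right side over $\mathcal S$. If $n_1$ lines meet a disc and $n_2$ pairs cross inside it, they cut it into at most $1+n_1+n_2$ pieces.

- If $m\tau\le1/2$, then $z<0$ and $\mathbb P(v_j^{\mathrm T}y\le z)\le\tau$. The centre of the disc thus lies in the excluded cell with probability at least $1-m\tau$. If $m\tau>1/2$, then $1<2m\tau$. In both cases the leading $1$ contributes at most $2m\tau$ in expectation.

- Given $y$, let line $j$ be at distance $r_j$ from the centre. It meets the disc with probability $e^{-r_j^2/2}$. The conditional density of $Z_j$ at $z$ is $\varphi(r_j)/|Pv_j|$. The unconditional probability is therefore $\sqrt{2\pi}|Pv_j|\varphi(z)$.

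- Given $y$, let lines $j$ and $k$ cross at $x_{jk}$. The conditional density of $(Z_j,Z_k)$ at $(z,z)$ is $e^{-|x_{jk}|^2/2}/(2\pi\Delta_{jk})$. The crossing thus lies in the disc with probability $2\pi\Delta_{jk}\mathsf v'(R_{jk})$.

It follows that
$$
\sum_{s\in\mathcal S}\mu\{K_{s,\omega}\ne\emptyset\}\le2m\tau+\sqrt{2\pi}\,m\varphi(z)+2\pi\sum_{j<k}\Delta_{jk}\mathsf v'(R_{jk}). \tag{9}
$$

Now let $\Pi$ be the row space of a $2\times m$ standard Gaussian matrix $W$. Then $|\det(Wv_j,Wv_k)|=\Delta_{jk}\sqrt{\det WW^{\mathrm T}}$, and the two factors are independent. The left side has mean $\sqrt{1-R_{jk}^2}$. The last factor has mean $\mathbb E\chi_m\,\mathbb E\chi_{m-1}=m-1$. Hence
$$
\mathbb E\Delta_{jk}=\sqrt{1-R_{jk}^2}\,/(m-1).
$$
This cancels the singularity in (2), and the right side of (9) has mean at most $7m\varphi(z)$. Averaging (8) gives $\sum_{s\in\mathcal S}\Xi_s\le700m^2\varphi(z)$. By (7), the trace bound is proved.

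*The covariance comparison.* The trace bound implies $J\preceq Cm^2\varphi(z)^2V^{-1}$. Thus
$$
\Sigma_*^{-1}\preceq\mathbb EX^{\mathrm T}\Lambda J\Lambda X/\varphi(z)^2\preceq Cm^2\Sigma_{\rm lin}^{-1}.
$$
Conversely, projecting $\psi$ on the centred coordinates of $S$ gives $\mathcal J\succeq\operatorname{diag}(\varphi(z)^2V^{-1},0)$. Taking the Schur complement in $\mathcal I$ yields $\Sigma_*^{-1}\succeq\Sigma_{\rm lin}^{-1}$. ∎

**Proof of Theorem 2.5(b).** Part (a) gives $1\le\kappa_m\le Cm^2$. It remains to prove the lower bound when $k=\lfloor m/3\rfloor\ge3$.

Take $d=1$, standard normal margins, and $X=\pm\theta$ with equal probabilities, for some $\theta\in\mathbb R^m$. Since $\mathbb EX=0$, the matrix $\mathcal I$ is block diagonal. Hence
$$
\kappa_m(\tau)\ge\frac{\theta^{\mathrm T}J\theta}{\varphi(z)^2\,\theta^{\mathrm T}V^{-1}\theta}. \tag{10}
$$

Index $3k$ visits by $l\in\{-1,0,1\}$ and $i\le k$, and put $t_i=-1+2(i-1)/(k-1)$. With independent standard normal variables $\xi_0,\xi_1,\xi_2,\eta_{li}$, define
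$$
Z_{li}=\frac{\xi_0+\varepsilon(l\xi_1+t_i\xi_2)+\varepsilon^2\eta_{li}}{\{1+\varepsilon^2(l^2+t_i^2)+\varepsilon^4\}^{1/2}}.
$$
Let any remaining visits be independent of everything else. Then $R$ is positive definite. We let $\varepsilon\to0$ with $k$ and $\tau$ fixed.

The variable $u=(\xi_0-z)/\varepsilon$ has density $\varepsilon\varphi(z+\varepsilon u)$. For almost every fixed $(u,\xi_1,\xi_2,\eta)$,
$$
S_{li}\to I(u+l\xi_1+t_i\xi_2>0).
$$

*The denominator of (10).* Choose bounded functions $b_0,b_1$ of $(\xi_1,\xi_2)$, supported in $[-1,1]^2$, with
$$
\mathbb Eb_0=\mathbb E\xi_1^2b_1=1,\qquad \mathbb E\xi_1\xi_2b_1=\mathbb E\xi_2^2b_1=0.
$$
Let $\chi\in C_c^\infty(\mathbb R)$ equal one on $[-2,2]$. Put
$$
\Psi=\chi(u)(b_0-u^2b_1),\qquad g=-\frac{\partial_u\Psi}{\varepsilon\varphi(z+\varepsilon u)},\qquad \theta=\operatorname{Cov}(S,g).
$$
Then $\mathbb Eg=0$, and dominated convergence gives
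$$
\theta_{li}\to\mathbb E\Psi(-l\xi_1-t_i\xi_2,\xi_1,\xi_2)=1-l^2 .
$$
The projection of $g$ on the centred coordinates of $S$ has variance $\theta^{\mathrm T}V^{-1}\theta$. Therefore
$$
\varepsilon\,\theta^{\mathrm T}V^{-1}\theta\le\varepsilon\,\mathbb Eg^2\to C_0/\varphi(z),\qquad C_0=\int\mathbb E(\partial_u\Psi)^2\,du. \tag{11}
$$
The constant $C_0$ is absolute.

*The numerator of (10).* Let $N_l=\sum_iS_{li}$. Let $\mathcal E$ be the event that $S_{l1}=0$ and $S_{lk}=1$ for both $l=1$ and $l=-1$. Consider
$$
T=(2N_0-N_1-N_{-1})\,I(\mathcal E).
$$
In the limit, $\mathcal E$ becomes $\{|u|+|\xi_1|<\xi_2\}$. On this set $N_l=\lceil(k-1)(1-c_l)/2\rceil$, where $c_l=-(u+l\xi_1)/\xi_2\in(-1,1)$. Since $2c_0=c_1+c_{-1}$, the limit of $T$ is at most one in absolute value.

For small $\varepsilon$, the event $\mathcal E$ implies $|u|\le|\xi_1|+|\xi_2|+\max|\eta_{li}|+1$. Dominated convergence therefore gives
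$$
\limsup\varepsilon^{-1}\mathbb ET^2\le2\varphi(z)\,\mathbb E(\xi_2)_+\le\varphi(z).
$$

The event $\mathcal E$ does not involve the middle row. So the derivative of $\mathbb ET$ under a shift of $Z_{0i}$ is $2\varphi(z)\mathbb P(\mathcal E\mid Z_{0i}=z)$. Under this conditioning, $u=-t_i\xi_2+o_p(1)$ and $(\xi_1,\xi_2)$ is asymptotically standard normal. The lower limit of the conditional probability is at least
$$
\mathbb P\{|\xi_1|<(1-|t_i|)\xi_2\}=\pi^{-1}\arctan(1-|t_i|)\ge(1-|t_i|)/4 .
$$
Moreover, $\sum_i(1-|t_i|)\ge(k-2)/2$. The derivatives for the outer rows stay bounded, while their coefficients $\theta_{li}$ tend to zero.

Thus the derivative of $\mathbb ET$ in the direction $\theta$ has lower limit at least $\varphi(z)(k-2)/4$. The Cramér–Rao inequality yields
$$
\liminf\varepsilon\,\theta^{\mathrm T}J\theta\ge\varphi(z)(k-2)^2/16 .
$$
With (10) and (11), this gives $\kappa_m(\tau)\ge(k-2)^2/(16C_0)$. ∎

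**Proof of Proposition 3.1.** On the normal scale, every centred square-integrable marginal score has the form $xh_j(x)-h_j'(x)$. Here $h_j=\sum_{k\ge0}a_{jk}H_k$ and $\sum_k(k+1)a_{jk}^2<\infty$. By [11, Proposition 2.6], the tangent space is spanned by the scores for $\rho$ and the corresponding joint scores
$$
\mathcal Dh=\sum_j\{(R^{-1}Z)_jh_j(Z_j)-h_j'(Z_j)\}.
$$
The derivative of $\beta_j$ along $\mathcal Dh$ is $\varphi(z)h_j(z)/f_j(0)$. With $a_k=(a_{jk})_j$, Gaussian integration by parts gives
$$
\mathbb E(\mathcal Dh)^2=\mathbb E\,h^{\mathrm T}R^{-1}h+\sum_j\mathbb E(h_j')^2=\sum_ka_k^{\mathrm T}(kI+R^{-1}\circ R^{\circ k})a_k .
$$

The part of $\mathcal Dh$ that involves $a_k$ lies in the Gaussian chaos of degree $k+1$. The scores for $\rho$ lie in the chaos of degree two. The bound for $h(z)=\sum_kH_k(z)a_k$ is therefore a sum over $k$.

For $k\ne1$, the term is $H_k(z)^2(kI+R^{-1}\circ R^{\circ k})^{-1}$, which equals $R$ when $k=0$. For $k=1$, the pair $(a_1,\rho)$ parametrizes a centred normal law with unrestricted covariance. The vector $a_1$ represents its log standard deviations, whose bound is $R^{\circ2}/2$. The series converges because $\sum_kH_k(z)^2/(k+1)=\tau(1-\tau)/\varphi(z)^2$, by Parseval's identity.

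Finally, take $m=3$, $z=0$, standard normal margins and a common correlation $r\downarrow-1/2$. Only even $k$ contribute, and $\mathbf 1^{\mathrm T}R\mathbf 1\to0$. For even $k\ge2$, the eigenvalue of $R^{-1}\circ R^{\circ k}$ at $\mathbf 1$ is
$$
\frac{1+r-2r^{k+1}}{(1-r)(1+2r)}\to\infty .
$$
Dominated convergence gives $\mathbf 1^{\mathrm T}\Gamma\mathbf 1\to0$, whereas $\mathbf 1^{\mathrm T}V\mathbf 1\to1/4$. ∎
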